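# Optimal Coding of Two Unit-Circle Samples: Exact Lattice Solutions at Large Pell Sizes and a log log Law for Almost All Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare square-wrapped lattice codes for two independent unit-circle samples with all fixed-length codes, under squared error in the feature space. For an infinite family of sizes obtained from large solutions of a Pell equation, a nested lattice pair with chordal cells is exactly optimal at every perception level. This determines the one-shot rate-distortion-perception function at infinitely many rates $R$, for every integer common-randomness rate up to $R$ minus a constant. We then determine the second term of the optimal $M$-point distortion $D_M$ for every $M$, up to a factor $1+o(1)$ and an error $O(M^{-2})$. For $M$ in a set of density one,
$$D_M=\frac{5\pi^2}{18\sqrt3\,M}+\Big(\frac{5\pi}{117}+o(1)\Big)\frac{\log\log M}{M^2}.$$
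A lattice attains $D_M$ for only $x/(\log x)^{1/2+o(1)}$ of the sizes $M\le x$. The results on $D_M$ govern the perception tradeoff when there is no common randomness or the perception budget is at least $D_M$.

## 1 Introduction

In rate-distortion-perception (RDP) coding [2], the law of the reconstruction must stay close to that of the source. For squared error and Wasserstein perception, the block-coding limit with limited common randomness is known [4]. Exact one-shot results are scarce. Staggered quantizers for one unit-circle sample were analyzed in [5, 6], and Zou, Hussein and Chen [7] proved them optimal. Their converse is tight when the optimal quantizers of two different sizes are compatible, but beyond dimension one these quantizers are rarely known.

Nested lattices are the natural vector candidates [8]. Tian [1] constructed such codes for two unit-circle samples, from lattices that wrap on the square torus of angles, and showed that they achieve the hexagonal space-filling gain. That work left open the exact perception anchor and the choice of lattice. We address the question behind both: when is a wrapped lattice the best of all codes, and how well can one do when it is not?

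The answer depends on the arithmetic of the codebook size $M$. First, along a Pell family the lattices of [1] are exactly optimal, once their cells are drawn in the feature-space metric. Second, for general $M$ the optimum is approached by a lattice of a nearby size $M'$ with two dislocations, which supply or remove $|M-M'|$ codewords at a logarithmic cost. We prove a converse with the same constant. Third, the sizes of good lattices are spaced about $\sqrt{\log M}$ apart. This gives the $\log\log M$ law and shows that lattices are optimal only on a set of density zero.

The leading term of $D_M$ is classical [9, 10]. Cutting a hexagonal lattice to fit the square leaves a seam, and bounds the remainder only by $O(M^{-3/2})$. Local minimality of the hexagonal quantizer was studied in [11], and defects on the hexagonal torus in [12]. The Pell lattices appear in [13] as conjectured densest packings of the square torus. The closest earlier result is due to Muratov and Simon [14]: for the planar Coulomb energy on flat tori, minimizers are lattices for certain particle numbers and have defects for certain others. Proposition 1 below is an analogue of their first statement. We know of no earlier counterpart of the sharp remainder or of the density results.

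Section 2 states the results, and Section 3 develops the geometry of nearly hexagonal quantizers. Section 4 proves exact optimality, Section 5 determines the high-rate remainder, and Section 6 concludes. The appendices contain the annulus estimates and the number theory.

## 2 One-Shot RDP Framework and Main Results

### 2.1 Codes and a Converse

Let $X=(e^{i\Theta_1},e^{i\Theta_2})$ with independent uniform angles. As in [1], put $\|x\|^2=\frac14(|x_1|^2+|x_2|^2)$ and define $W_2$ with this cost. An $(M,N)$ code has $M$ messages and a shared seed, uniform on $N$ values and independent of $X$. Both terminals may also use private randomness. The rates per sample are $R=\frac12\log_2M$ and $C=\frac12\log_2N$.

Let $D^*(M,N,P)$ be the infimum of $\mathbb E\|X-\widehat X\|^2$ over such codes with $W_2^2(P_X,P_{\widehat X})\le P$. Let $D_M$ be the least distortion of an ordinary $M$-point quantizer, and put $\rho_M=\sqrt{1-2D_M}$.

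Fix an encoder, and let $X_{\rm mmse}$ be the conditional mean of $X$ given the message and the seed. By [3], the best decoder has distortion
$$D_{\rm mmse}+\big(\sqrt{P_{\rm mmse}}-\sqrt P\big)_+^2,\tag{1}$$
where $D_{\rm mmse}=\mathbb E\|X-X_{\rm mmse}\|^2$ and $P_{\rm mmse}=W_2^2(P_X,P_{X_{\rm mmse}})$.

The argument of [7, Proposition 2] uses only that $\|X\|$ is constant, and gives
$$D^*(M,N,P)\ge D_M+\Big(\sqrt{\tfrac12(1+\rho_M^2-2\rho_M\rho_{MN})}-\sqrt P\Big)_+^2.\tag{2}$$
Indeed, write $\mathbb E\|X_{\rm mmse}\|^2=a^2/2$. Conditioning on the seed gives $a\le\rho_M$. Since $X_{\rm mmse}$ has at most $MN$ values, Cauchy–Schwarz bounds its correlation with any source-distributed vector by $a\rho_{MN}/2$. Thus $P_{\rm mmse}\ge\frac12(1+a^2-2a\rho_{MN})$, and this expression decreases in $a\le\rho_M\le\rho_{MN}$.

An optimal ordinary quantizer attains (2) in two cases:
$$D^*(M,1,P)=D_M+(\sqrt{D_M}-\sqrt P)_+^2,\qquad D^*(M,N,P)=D_M\ \text{ for }P\ge D_M.\tag{3}$$

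### 2.2 Main Results

In angular coordinates, the lattices of [1] are
$$\Lambda^{(m)}_{p,q}=\frac{2\pi}{m(p^2-q^2)}\begin{pmatrix}p&-q\\-q&p\end{pmatrix}\mathbb Z^2\pmod{2\pi}.$$
This subgroup of the torus has order $m^2(p^2-q^2)$. The *chordal cell* of a finite subgroup $\Lambda$ is the set of $\theta$ for which $\sum_j\cos(\theta_j-\lambda_j)$ is maximized over $\lambda\in\Lambda$ at $\lambda=0$. Let $\rho(\Lambda)$ be the average of $\frac12(\cos\theta_1+\cos\theta_2)$ over this cell.

**Theorem 1.** There is an absolute constant $\delta_0>0$ with the following property. Let $p>q>0$ be integers with $p^2-4pq+q^2=1$. Let $m,r$ be positive integers with $mr\le\delta_0q$, such that every prime factor of $mr$ is $2$, $3$, or congruent to $11$ modulo $12$. Put
$$M=m^2(p^2-q^2),\qquad N=r^2,\qquad\rho_c=\rho(\Lambda^{(m)}_{p,q}),\qquad\rho_f=\rho(\Lambda^{(mr)}_{p,q}).$$
Then for every $P\ge0$,
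$$D^*(M,N,P)=\tfrac12(1-\rho_c^2)+\Big(\sqrt{\tfrac12(1+\rho_c^2-2\rho_c\rho_f)}-\sqrt P\Big)_+^2.$$
One nested lattice encoder is optimal for all $P$.

The solutions $(4,1),(15,4),(56,15),\dots$ are generated by $(p,q)\mapsto(4p-q,p)$. Taking $m=1$ and $r=2^C$ covers every integer $C\ge0$ up to $R$ minus an absolute constant.

For general $M$, let $\omega=e^{2\pi i/3}$ and $\mathcal O=\mathbb Z[\omega,i]$, the ring of integers of the twelfth cyclotomic field. Let $\xi\mapsto\xi'$ be the automorphism that fixes $\omega$ and sends $i$ to $-i$. It sends $\sqrt3$ to $-\sqrt3$. Hence
$$n(\xi)=\frac{|\xi|^2-|\xi'|^2}{2\sqrt3}$$
is the integer coefficient of $\sqrt3$ in $|\xi|^2\in\mathbb Z[\sqrt3]$. Define
$$g=\frac5{18\sqrt3},\qquad\gamma=\frac5{117\pi},\qquad D_M=\frac{\pi^2g}M+\frac{\pi^2\Delta_M}{M^2},$$
$$\Psi(M)=\min_{\xi\in\mathcal O}\Big\{\frac{|\xi'|^2}{18}+2\gamma\log\big(1+|M-n(\xi)|\big)\Big\}.\tag{4}$$

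**Theorem 2.** For every $\epsilon>0$ there is $K_\epsilon$ such that, for all $M$,
$$|\Delta_M-\Psi(M)|\le\epsilon\Psi(M)+K_\epsilon.$$

A *lattice codebook* is a set $\{(\varrho_1e^{i\theta_1},\varrho_2e^{i\theta_2})\}$ with fixed radii $\varrho_1,\varrho_2>0$, where $\theta$ runs over a coset of a finite subgroup of the torus.

**Theorem 3.**

(a) As $M\to\infty$ in a set of natural density one, $\Delta_M\sim\gamma\log\log M$.

(b) The number of $M\le x$ for which an $M$-point lattice codebook attains $D_M$ is $x/(\log x)^{1/2+o(1)}$.

Below, $c$ and $K$ denote positive absolute constants that may change from line to line. Subscripts show any further dependence.

## 3 Geometry of Nearly Hexagonal Quantizers

### 3.1 Square-Wrapped Lattices as Cyclotomic Integers

Put $L=\sqrt M$ and $h=2\pi/L$. The variable $z=(\Theta_1+i\Theta_2)/h$ ranges over $\mathbb T=\mathbb C/L\mathbb Z[i]$, which has area $M$. Let $\Lambda_0=t_0\mathbb Z[\omega]$, with $t_0^2=2/\sqrt3$, be the triangular lattice of covolume one.

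A real-linear map sending $L\mathbb Z[i]$ into $\Lambda_0$ is given by $L\mapsto t_0x$ and $iL\mapsto t_0y$, with $x,y\in\mathbb Z[\omega]$. Writing $\xi=x-iy$, this map is
$$T_\xi z=\frac{t_0}{2L}(\xi z+\xi'\bar z),\qquad M\det T_\xi=n(\xi).\tag{5}$$
Thus the square-wrapped lattices are the sets $T_\xi^{-1}\Lambda_0$ with $n(\xi)>0$, and $n(\xi)$ is the number of points per period. Multiplying $\xi$ by $\omega$ leaves the lattice unchanged. Multiplying by $i$ turns it through a right angle.

The pairs $(\xi,\xi')$ form a lattice in $\mathbb C^2$, which meets every polydisc with radii $(K,K)$. The unit $1+e^{i\pi/6}$ has squared modulus $2+\sqrt3$. Multiplying by its powers, we can make the first radius as small as we wish by enlarging the second. Center the polydisc at $((2\sqrt3M)^{1/2},0)$. For every large $M$, this gives $\xi$ with
$$|\xi'|\le K,\qquad|M-n(\xi)|\le L/10.\tag{6}$$
In particular, $\Psi(M)\le2\gamma\log L+K$ for all $M$.

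### 3.2 Voronoi Cells and Defects

For a finite set of sites $\mathcal S\subset\mathbb T$, lifted periodically to the plane, define
$$E(\mathcal S)=\int_{\mathbb T}\operatorname{dist}(z,\mathcal S)^2\,dz-2gM+g\,\#\mathcal S.$$
In Lemmas 1 and 2 we assume $\operatorname{dist}(\cdot,\mathcal S)\le K_0$, where $K_0$ is the absolute constant of Lemma 4.

Let $\eta>0$ be small. A site is *regular* if its Voronoi cell is a hexagon and the vectors to its six neighbors are within $\eta$ of the shortest vectors of a rotated copy of $\Lambda_0$. The other sites are *defects*, and they form a set $\mathcal D$. If the cell $V_a$ of a site $a$ has $k$ sides, put
$$e(a)=\int_{V_a}|z-a|^2dz-2g|V_a|+g+0.0013\,(k-6).$$
The next lemma is a standard form of Fejes Tóth's argument [9, 10, 15].

**Lemma 1.** We have $\sum_ae(a)\le E(\mathcal S)$ and $e(a)\ge c(|V_a|-1)^2$. Every defect has $e(a)\ge c_\eta>0$.

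*Proof.* Euler's formula gives $\sum(k-6)\le0$, which proves the first claim. The moment lemma [9] states that
$$\int_{V_a}|z-a|^2dz\ge g_k|V_a|^2,\qquad g_k=\frac1{2k}\Big(\cot\frac\pi k+\frac13\tan\frac\pi k\Big)\ge\frac1{2\pi},$$
with equality in the first inequality only for a regular $k$-gon centered at $a$. Hence $e(a)\ge g-g^2/g_k+0.0013(k-6)$.

For $k=3,4,5$, the number $g-g^2/g_k$ exceeds $0.026$, $0.006$ and $0.00146$, respectively. For $k\ge7$ it exceeds $-0.00123$. So $e(a)\ge7\cdot10^{-5}$ unless $k=6$. Since $g_6=g$, a hexagon has $e(a)\ge g(|V_a|-1)^2$, and $e(a)=0$ only for the centered regular hexagon of area one. The cells are uniformly bounded, so compactness gives the remaining claims. ∎

### 3.3 Elastic Energy

Beyond a bounded distance from $\mathcal D$, the Delaunay faces are nearly equilateral triangles, six at each site. Map the six triangles at a site to the six at a point of $\Lambda_0$, affinely on each and preserving orientation. Two such charts differ on their overlap by an orientation-preserving symmetry of $\Lambda_0$. We regard them as the branches of a multivalued map $\phi$. Continuation around a loop changes a branch by one of these symmetries, called the *holonomy* of the loop.

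For a triangle $\tau$, put $e(\tau)=\int_\tau\operatorname{dist}(z,\mathcal S)^2dz-2g|\tau|+g/2$. In the regular region the nearest site to a point of $\tau$ is a vertex of $\tau$. Also, $\tau$ and its point reflection form a fundamental domain of the lattice spanned by its edges. If that lattice has normalized second moment $G$ and covolume $v=2|\tau|$, then
$$e(\tau)=\tfrac g2(v-1)^2+(G-\tfrac g2)v^2.$$
Here $v=(|\partial\phi|^2-|\bar\partial\phi|^2)^{-1}$, and $G$ is a smooth function of $\mu=\bar\partial\phi/\overline{\partial\phi}$ near zero. It is invariant under $\mu\mapsto\omega\mu$, so $G-g/2$ is a multiple of $|\mu|^2$ up to $O(|\mu|^3)$.

The rhombic lattices determine this multiple. With $u=(p-q)/(p+q)$, the formula in [1, Appendix C] reads $G=(4u+u^{-1}-u^3)/48$. Substituting $u=3^{-1/2}(1+\mu)/(1-\mu)$ gives the multiple $1/(6\sqrt3)$. Therefore
$$e(\tau)=|\tau|\big(w+O(w^{3/2})\big),\qquad w=k_1(|\partial\phi|-1)^2+k_2|\bar\partial\phi|^2,\tag{7}$$
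where $k_1=4g=10/(9\sqrt3)$ and $k_2=1/(3\sqrt3)$.

The density $w$ does not depend on the branch. For arbitrary maps it is comparable to $\operatorname{dist}^2(\nabla\phi,SO(2))$. Its linearization at $\phi=z+u$ is
$$Q(\nabla u)=k_1(\operatorname{Re}\partial u)^2+k_2|\bar\partial u|^2.$$
By (5), $k_2\int_{\mathbb T}|\bar\partial T_\xi|^2=|\xi'|^2/18$, which is the first term of (4).

**Lemma 2.** For each $\epsilon>0$ there are $\eta$ and $r_\epsilon$ such that
$$\int_{\{\operatorname{dist}(z,\mathcal D)>r_\epsilon\}}w\le(1+\epsilon)E(\mathcal S).$$

*Proof.* For a vertex $a$ of a triangle $\tau$ in the regular region, put
$$e(\tau,a)=\int_{\tau\cap V_a}(|z-a|^2-2g)\,dz+g/6.$$
Summing over $\tau$ gives $e(a)$, and summing over $a$ gives $e(\tau)$. This quantity vanishes on the triangles of $\Lambda_0$, so (7) gives $|e(\tau,a)|\le K\sqrt{e(\tau)}$.

Let $\chi$ vanish within distance $K$ of $\mathcal D$, equal one beyond distance $K\lambda$, and be linear in $\log\operatorname{dist}(z,\mathcal D)$ in between. Then $\sum_\tau(\operatorname{osc}_\tau\chi)^2\le K\#\mathcal D/\log\lambda$. Let $\chi_\tau$ be the largest value of $\chi$ at a vertex of $\tau$. For any $\delta>0$,
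$$E(\mathcal S)\ge\sum_a\chi(a)^2e(a)\ge\sum_\tau\Big(\chi_\tau^2e(\tau)-K\chi_\tau\sqrt{e(\tau)}\operatorname{osc}_\tau\chi\Big)\ge(1-\delta)\sum_\tau\chi_\tau^2e(\tau)-\frac{K\#\mathcal D}{\delta\log\lambda}.$$
Choose $\delta$ and $\eta$ small, use (7) and $\#\mathcal D\le E(\mathcal S)/c_\eta$, and then choose $\lambda$ large. ∎

### 3.4 Dislocations

We use the rigidity theorem of Friesecke, James and Müller [16]. On a bounded Lipschitz domain, every $H^1$ map $\phi$ satisfies
$$\int|\nabla\phi-U|^2\le K_{\rm dom}\int\operatorname{dist}^2(\nabla\phi,SO(2))\tag{8}$$
for some rotation $U$. The constant is unchanged when the domain is scaled. We identify rotations with unit complex numbers.

**Lemma 3.** Let $\phi$ be a multivalued locally Lipschitz map on $\{r<|z|<r'\}$, with $r'\ge2r$, whose holonomy is an orientation-preserving symmetry of $\Lambda_0$. Suppose $H=\int w\le cr^2$, with $c$ sufficiently small.

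(a) The holonomy is a translation by some $b\in\Lambda_0$, and $|b|^2\le KH$.

(b) If $r'=2r$ and $b=0$, then $\phi$ can be replaced by a Lipschitz map on the whole disc, unchanged near the outer circle, with $\int w\le KH$.

(c) If $b\ne0$ and $\ell=\log(r'/r)\ge1$, then $H\ge\gamma\ell-K\sqrt\ell$.

The proof is in Appendix A. We call the annulus *neutral* if $b=0$ and *charged* otherwise. We call the operation in (b) *filling*.

## 4 Exactly Optimal Codes for the Unit-Circle Source

### 4.1 From the Feature Space to the Latent Torus

An optimal quantizer exists, its $M$ cells have positive probability, and its codewords are their centroids [17]. Let $\mathcal C_k\subset\mathbb T$ be its cells. Write the $j$th component of the $k$th codeword as $(1-hs_{kj})e^{iha_{kj}}$, and let $\mathcal S$ be the set of points $a_k=a_{k1}+ia_{k2}$. Then
$$gM+\Delta_M=\int_{\mathbb T}\min_kf_k,\qquad f_k(z)=\sum_{j=1}^2\Big[s_{kj}^2+(1-hs_{kj})\frac{2-2\cos h(z_j-a_{kj})}{h^2}\Big].\tag{9}$$
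For a bounded set $\mathcal C$, put
$$\Gamma(\mathcal C)=\frac1{24|\mathcal C|}\int_{\mathcal C}\int_{\mathcal C}\sum_j(z_j-y_j)^4\,dz\,dy.$$

**Lemma 4.** For large $M$, each $\mathcal C_k$ lies within a distance $K_0$ of $a_k$, and $s_{kj}=O(h)$. Moreover,
$$E(\mathcal S)+g(M-\#\mathcal S)\le\Delta_M+h^2\sum_k\Gamma(\mathcal C_k)+O(h^2)\le\Delta_M+K.\tag{10}$$

*Proof.* The diameter bound follows an exchange argument of Gruber [10]. A square grid gives $D_M\le Kh^2$, so half of the probability lies within $Kh$ of a codeword. A ball of that radius has probability $O(h^2)$. Hence at least $cM$ codewords lie within $Kh$ of the source surface.

At least half of these have cell probability $O(1/M)$, and two of the latter are within $O(h)$ of each other. Deleting one and giving its cell to the other costs $O(h^4)$, by the centroid condition. Reinserting it at a source point at distance $\delta$ from the original codebook gains at least $c\delta^4$. Optimality forces $\delta=O(h)$.

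The cells therefore have bounded diameter in $\mathbb T$. The centroid condition now gives $s_{kj}=O(h)$, and it places $a_k$ within $O(h^2)$ of the Euclidean centroid $\bar a_k$ of $\mathcal C_k$. For any partition into uniformly bounded cells, $M^2/\pi^2$ times the MMSE distortion equals
$$\sum_k\frac1{h^2|\mathcal C_k|}\int_{\mathcal C_k}\int_{\mathcal C_k}\sum_j\big(1-\cos h(z_j-y_j)\big)=\sum_k\Big[\int_{\mathcal C_k}|z-\bar a_k|^2-h^2\Gamma(\mathcal C_k)\Big]+O(h^2).\tag{11}$$
Replacing $\bar a_k$ by $a_k$ changes the sum by $O(Mh^4)=O(h^2)$. Since $|z-a_k|\ge\operatorname{dist}(z,\mathcal S)$, this proves (10). ∎

### 4.2 Exact Optimality without Common Randomness

**Proposition 1.** There is $\delta_0\in(0,1)$ with the following property. Suppose $M=n(\xi)$ with $0<|\xi'|\le\delta_0$. Then every optimal $M$-point codebook is a lattice codebook. Its lattice is $T_{\tilde\xi}^{-1}\Lambda_0$ for some $\tilde\xi$ with $n(\tilde\xi)=M$ and $|\tilde\xi'|<1$. Two optimal codebooks on the same lattice have the same radii.

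*Proof.* Since $|\xi||\xi'|\ge1$, the size $M$ tends to infinity as $\delta_0\to0$. In this proof, $o(1)$ refers to that limit.

**Absence of Defects:** By (7), $E(T_\xi^{-1}\Lambda_0)=o(1)$. All regular hexagons of area one have the same value $\Gamma_0$ of $\Gamma$, because $z_1^4+z_2^4=\frac34|z|^4+\frac14\operatorname{Re}z^4$ and the last term averages to zero under sixfold symmetry. Applying (11) to the Voronoi partition of $T_\xi^{-1}\Lambda_0$ gives
$$\Delta_M\le-4\pi^2\Gamma_0+o(1).$$

By (10), the optimal sites have $E(\mathcal S)\le K$ and $\#\mathcal S\ge M-K$. So for each fixed $\eta$, all but $K_\eta$ of the points $a_k$ are regular and belong to only one codeword. At bounded distances $f_k(z)=|z-a_k|^2+O(h^2)$, so for these indices $\mathcal C_k$ and $V_{a_k}$ differ by a set of area $o(1)$. It follows that $h^2\sum\Gamma(\mathcal C_k)=4\pi^2\Gamma_0+o(1)$.

A second use of (10) gives $E(\mathcal S)+g(M-\#\mathcal S)=o(1)$. By Lemma 1, the $M$ sites are distinct and there are no defects.

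**A Global Labeling:** A branch of $\phi$ now extends to the whole plane. It is a simplicial covering map, hence a homeomorphism. The holonomies of the nonzero periods have no fixed points, so they are translations. Thus $\phi-T_{\tilde\xi}$ is periodic for some $\tilde\xi$ with $n(\tilde\xi)=M$.

By (7) and (8), $\int_{\mathbb T}|\nabla\phi-U|^2=o(1)$ for some rotation $U$. Hence $|\tilde\xi'|=o(1)$. Also $\nabla\phi-U=o(1)$ uniformly, since the gradient is constant on each triangle.

Use $\phi$ to label the codewords by $\Lambda_0$. This gives functions $a$ and $s$ on $\Lambda_0$ such that $a-T_{\tilde\xi}^{-1}$ and $s$ are periodic under $T_{\tilde\xi}(L\mathbb Z[i])$. For a small absolute $\eta_1$, let $\mathcal K$ be the convex set of all such pairs satisfying
$$|s|\le\eta_1,\qquad|a(x)-a(y)-\bar U(x-y)|\le\eta_1\quad\text{for neighbors }x,y.$$
The optimal codebook belongs to $\mathcal K$ when $\delta_0$ is small.

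**Strict Convexity:** For $(a,s)\in\mathcal K$, the triangles spanned by $a$ tile $\mathbb T$. On each triangle $\tau$, the minimum in (9) is attained at one of its three vertices. Up to a constant, the distortion functional is therefore
$$\sum_\tau\Big(\int_\tau\min_{k\in\tau}f_k-2g|\tau|\Big).$$
Each summand is a smooth function of two edge vectors, three values of $s$, and $h$, including at $h=0$. This holds because the three cell boundaries meet each other and the edges of $\tau$ transversally.

Expand at $h=0$, $s=0$ and the triangle of $\bar U\Lambda_0$, in a direction $(v,\sigma)$. Interpolate $v$ affinely on the triangles of $\bar U\Lambda_0$. By (7), the quadratic term of a summand is
$$\tfrac12Q(\nabla v)+\tfrac16\sum_{k\in\tau}|\sigma_k|^2.$$
A periodic $v$ satisfies $\int|\partial v|^2=\int|\bar\partial v|^2$. So the sum of these forms is at least $c(\int|\nabla v|^2+\sum|\sigma_k|^2)$. On $\mathcal K$, the coefficients of each form change by $O(\eta_1+h)$. The distortion is therefore strictly convex on $\mathcal K$, modulo adding a constant to $a$.

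For $x\in\Lambda_0$, the pair $(a(\cdot+x),s(\cdot+x))$ lies in $\mathcal K$ and describes the same codebook. It is thus another minimizer. Hence $s(\cdot+x)=s$, and $a(\cdot+x)-a$ is constant. So $s$ is constant and $a$ is affine. Strict convexity also gives the last claim. ∎

### 4.3 Exact Optimality with Common Randomness

We now prove Theorem 1.

**Identifying the Lattices:** The lattice $\Lambda^{(m)}_{p,q}$ corresponds to $m\xi$, where $\xi=(p+q\omega)-i(q+p\omega)$. Direct calculation gives
$$|\xi|^2=2(p^2-pq+q^2)+\sqrt3(p^2-q^2),\qquad|\xi\xi'|^2=(p^2-4pq+q^2)^2=1.$$
Thus $\xi$ is a unit and $|m\xi'|\le m/q\le\delta_0$. Let $\tilde\xi$ be given by Proposition 1. The numbers $|\tilde\xi'|^2$ and $|m\xi'|^2$ lie in $[0,1)$ and differ by an integer, so they are equal. Consequently $|\tilde\xi|^2=|m\xi|^2$.

Every prime ideal of $\mathcal O$ dividing $m$ is fixed by complex conjugation. Indeed, there is only one prime above each of $2$ and $3$, and conjugation is the Frobenius of the primes congruent to $11$ modulo $12$. So $\tilde\xi$ and $m$ generate the same ideal. The unit $\tilde\xi/(m\xi)$ has modulus one in every embedding, and is therefore a twelfth root of unity.

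By Section 3.1, the optimal lattice is $\Lambda^{(m)}_{p,q}$ up to a quarter turn, which is a symmetry of the source. So $\Lambda^{(m)}_{p,q}$ itself carries an optimal codebook. Interchanging the two samples preserves this lattice and swaps the radii, so the radii are equal. The cells are then translates of the chordal cell, and the centroid condition gives $\rho_M=\rho_c$. The same argument with $mr$ in place of $m$ gives $\rho_{MN}=\rho_f$.

**Distortion Anchor:** Let the seed choose one of the $r^2$ cosets of $\Lambda^{(m)}_{p,q}$ in $\Lambda^{(mr)}_{p,q}$. The encoder sends the point $\lambda$ of that coset whose translated coarse chordal cell contains $\Theta$. Then $\lambda$ is uniform on the fine lattice, and
$$X_{\rm mmse}=\rho_c(e^{i\lambda_1},e^{i\lambda_2}),\qquad D_{\rm mmse}=\tfrac12(1-\rho_c^2).$$

**Perception Anchor:** Draw a point uniformly from the fine chordal cell at $\lambda$. Its image in the feature space has the source law, and its conditional mean is $\rho_f(e^{i\lambda_1},e^{i\lambda_2})$. This coupling with $X_{\rm mmse}$ has cost $\frac12(1+\rho_c^2-2\rho_c\rho_f)$. By (1), the code attains the converse (2) for every $P$. In particular, the coupling is an optimal transport plan. ∎

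## 5 The High-Rate Remainder

### 5.1 Achievability with Two Dislocations

**Proposition 2.** $\Delta_M\le\Psi(M)+K\sqrt{\Psi(M)}+K$.

*Proof.* A chord is shorter than its arc, so $\Delta_M\le E(\mathcal S)$ for every set of $M$ sites. We may take $M$ large. Choose $\xi$ minimizing (4), and put $k=M-n(\xi)$. If $|k|>L/10$, use the element in (6) instead, which raises the value of (4) by $O(1)$ at most. Then $|\xi'|^2=O(\log L)$, and $|T_\xi-U|\le K(1+|\xi'|)/L$ for $U=\xi/|\xi|$.

If $|k|$ is below a large absolute constant, add or remove $|k|$ points of $T_\xi^{-1}\Lambda_0$. By (7), the energy is $|\xi'|^2/18+O(1)$.

Otherwise put $b=\bar Ut_0$ and $\beta=b/(2\pi i)$. The classical edge dislocation for the form $Q$ is
$$v(z)=\frac1{13}\Big(8\beta\log z-5\beta\,\overline{\log z}-5\bar\beta\,\frac z{\bar z}\Big).$$
It has period $b$ around the origin, and
$$\operatorname{Re}\partial v=\frac3{13}\operatorname{Re}\frac\beta z,\qquad\bar\partial v=\frac5{13}\Big(\frac{\bar\beta z}{\bar z^2}-\frac\beta{\bar z}\Big).$$
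Hence, on every circle about the origin,
$$\int_0^{2\pi}Q(\nabla v)|z|^2d\theta=\frac{\pi|\beta|^2}{169}(9k_1+100k_2)=\gamma.$$

Let $|k|/4\le\lambda\le|k|$ and $z_0=\pm i\lambda b/|b|$. Fix a smooth cutoff $\chi$ equal to one on $\{|z|\le2\}$ and supported in $\{|z|\le3\}$. Put
$$u(z)=\chi(z/\lambda)\big[v(z-z_0)-v(z+z_0)\big],\qquad\phi=T_\xi+Uu.$$
Off the segment $[-z_0,z_0]$ we use the branch of the bracket that vanishes at infinity, and we extend $u$ periodically. Across the segment $\phi$ jumps by $\pm t_0\in\Lambda_0$. So $\phi$ is smooth modulo $\Lambda_0$ away from $\pm z_0$.

Let $d(z)$ be the distance to $\{z_0,-z_0\}$. Then $|\nabla u|\le K/d$ and $|\nabla^2u|\le K/d^2$. Fix a large absolute constant $d_0$, and take
$$\mathcal S=\{z:\ d(z)\ge d_0,\ \phi(z)\in\Lambda_0\}.$$
On $\{d>d_0/2\}$ the gradient of $\phi$ is close to $U$. Thus all but $O(1)$ of the $2\#\mathcal S$ Delaunay triangles correspond to triangles of $\Lambda_0$, and the rest have bounded size.

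**Distortion:** Sum (7) over the triangles. Passing from the affine charts to the smooth map, and from $w$ to $Q$, gives an error density $O(d^{-3}+|T_\xi-U|^3)$. Its integral is $O(1)$. The cross term between $T_\xi-U$ and $\nabla u$ is $O(\lambda|T_\xi-U|)$. Therefore
$$E(\mathcal S)=\frac{|\xi'|^2}{18}+2\gamma\log\lambda+O(1+|\xi'|).$$

**Rate:** By the area formula, $\#\mathcal S=J(\lambda)+O(1)$, where $J(\lambda)=\int_{d\ge d_0}\det\nabla\phi$ is continuous in $\lambda$. In one period $u$ has compact support, and it jumps by $b$ across a segment of length $2\lambda$ normal to $b$. So $\int\nabla u=\pm2\lambda\,b\otimes b/|b|$. Expanding the determinant gives
$$J(\lambda)=n(\xi)\pm(2t_0+o(1))\lambda+O(\log\lambda),$$
and either sign is available through the choice of $z_0$. Since $1<2t_0<4$, some admissible $\lambda$ gives $M-K\le\#\mathcal S\le M$. Adding the missing sites raises $E(\mathcal S)$ by $O(1)$ at most. ∎

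### 5.2 Converse

The reduction to a bounded number of charged clusters below is in the spirit of the dislocation estimates in [18, 19].

**Proposition 3.** Let $0<\epsilon<1/10$, and let $E$ be sufficiently large in terms of $\epsilon$. Suppose that $M$ sites satisfy $\operatorname{dist}(\cdot,\mathcal S)\le K_0$ and $E(\mathcal S)\le E$. Then $\Psi(M)\le(1+K\epsilon)E$.

*Proof.* Since $\Psi(M)\le2\gamma\log L+K$ and $2\gamma<1$, we may assume $L\ge e^E$. Choose $\eta$ as in Lemma 2. There are at most $K_\epsilon E$ defects, and $\int w\le(1+\epsilon)E$ outside their $r_\epsilon$-neighborhood.

**Removing Small Neutral Clusters:** Let $\pi(r)$ be the least number of classes of diameter at most $r$ into which $\mathcal D$ can be partitioned. Consider the scales $r=100^jE$ with $1\le j\le\epsilon E$. The differences $\pi(r)-\pi(100r)$ sum to at most $K_\epsilon E$. The shells $\{r\le\operatorname{dist}(z,\mathcal D)\le4r\}$ are disjoint. We can therefore fix a scale $r$ at which both the difference and the energy of the shell are at most $K_\epsilon$.

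Take a minimal partition at this scale and choose a center in each class. Call a center *isolated* if no other center is within $50r$ of it. Take a maximal matching of centers at distance at most $50r$. It has at most $\pi(r)-\pi(100r)$ pairs, since matched classes can be merged at scale $100r$. Every class whose center is not isolated lies within $51r$ of a matched center.

The annuli $\{2r<|z-x|<4r\}$ around the isolated centers are disjoint and lie in the shell. By Lemma 3(a), at most $K_\epsilon$ of them are charged. Fill all the others, at a total cost of at most $K_\epsilon$.

Let $\mathcal D_1$ consist of the matched centers and the charged centers, and put $r_1=60r$. The modified map $\phi$ is defined beyond distance $r_1$ from $\mathcal D_1$, and
$$\#\mathcal D_1\le K_\epsilon,\qquad\log r_1\le5\epsilon E,\qquad\int w\le(1+\epsilon)E+K_\epsilon.\tag{12}$$

**The Charged Scales:** From the interval $[\log2r_1,\log(L/E)]$, delete all points within $3$ of the logarithm of a distance between two points of $\mathcal D_1$. Then delete the components of length less than one. At most $K_\epsilon$ intervals remain, and the deleted length is at most $K_\epsilon$.

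For a remaining interval with endpoints $t<t'$, the set $\mathcal D_1$ splits into clusters of diameter at most $e^{t-3}$, at mutual distances at least $e^{t'+3}$. Choose a point $x$ in each cluster. The annuli $\{e^t<|z-x|<e^{t'}\}$, taken over all clusters and all intervals, are disjoint and lie in the domain of $\phi$. By Lemma 3(a), their holonomies are translations.

The torus contains a horizontal band and a vertical band, each of width $c_\epsilon L$, that stay at distance more than $L/E$ from $\mathcal D_1$. Chaining (8) around a band, as in the proof of Lemma 3(a), shows that its holonomy rotates by $O_\epsilon(\sqrt E/L)$. So this holonomy is also a translation.

Hence, for each interval, every holonomy on the torus minus the cluster discs is a translation. The translations around the clusters then sum to zero. Either no cluster is charged, or at least two are.

Let $r_2=e^t$ for the first interval in which no cluster is charged. If there is no such interval, let $r_2=L/E$. Apply Lemma 3(c) to two annuli in each earlier interval. Together with (12), this first gives $\log r_2\le KE$, and then
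$$\int_{\{r_1<\operatorname{dist}(z,\mathcal D_1)<r_2\}}w\ \ge\ 2\gamma\log r_2-K\epsilon E.\tag{13}$$
If there is no neutral interval, the proposition follows from (12), (13) and $\Psi(M)\le2\gamma\log L+K$.

**Recovering a Lattice:** Otherwise, fill the discs of radius $2r_2$ around the clusters. The resulting map $\tilde\phi$ is defined on the whole plane, has energy $O(E)$ per period, and has translation holonomy. So $\tilde\phi-T_\xi$ is periodic for some $\xi\in\mathcal O$.

The mean of $\bar\partial\tilde\phi$ is $\bar\partial T_\xi$. The newly filled discs contribute at most $K_\epsilon r_2\sqrt E\le K_\epsilon L/\sqrt E$ to its integral. Cauchy–Schwarz on the rest of the torus gives
$$\frac{|\xi'|^2}{18}\le\int_{\{\operatorname{dist}(z,\mathcal D_1)>r_2\}}w+K_\epsilon.\tag{14}$$
Here $w$ still refers to the map in (12).

**Counting Codewords:** Let $\Omega$ be the union of the discs filled in both rounds. There are at most $K_\epsilon E$ discs, each of radius at most $2r_2$, and $\Omega$ contains the $r$-neighborhood of $\mathcal D$. Up to errors $O_\epsilon(Er_2)$, we have
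$$\int_{\mathbb T\setminus\Omega}\det\nabla\tilde\phi=\#(\mathcal S\setminus\Omega),\qquad\int_\Omega\det\nabla\tilde\phi=|\Omega|,\qquad|\Omega|=\#(\mathcal S\cap\Omega).$$
The first relation holds because each regular triangle has an image of area $1/2$ and each regular site lies in six triangles. Only triangles near $\partial\Omega$ contribute to the error. The second follows from Cauchy–Schwarz and the pointwise bound $|\det\nabla\tilde\phi-1|\le K(\sqrt{\tilde w}+\tilde w)$, where $\tilde w$ is the density of $\tilde\phi$. The third follows in the same way from $\sum_a(|V_a|-1)^2\le KE$.

Since $\int_{\mathbb T}\det\nabla\tilde\phi=n(\xi)$, we obtain $|M-n(\xi)|\le K_\epsilon Er_2$. Insert this $\xi$ in (4), add (13) and (14), and use (12). ∎

*Proof of Theorem 2.* Take the sites of Lemma 4, and add sites until there are $M$. By (10) and Lemma 1, their energy lies between $0$ and $\Delta_M+K$. Proposition 3 gives $\Psi(M)\le(1+K\epsilon)\Delta_M+K_\epsilon$. Proposition 2 gives the reverse bound. ∎

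### 5.3 Almost All Sizes

The following facts are proved in Appendix B.

**Lemma 5.**

(a) For $1\le B\le x$, at most $O(Bx/\sqrt{\log x})$ integers in $[1,x]$ equal $n(\xi)$ for some $\xi$ with $|\xi'|^2\le B$.

(b) At least $x(\log x)^{-1/2-o(1)}$ integers in $[1,x]$ equal $n(\xi)$ for some $\xi$ with $|\xi'|\le\delta_0$.

(c) Fix $a>0$. For all but $O_a(x(\log x)^{-a/200})$ integers $M\le x$, some $\xi$ satisfies $|\xi'|\le K$ and $|M-n(\xi)|\le K(\log x)^{1/2+a}$.

*Proof of Theorem 3.* By Lemma 5(c), almost all $M\le x$ have $\Psi(M)\le(1+2a)\gamma\log\log x+K$.

Conversely, suppose $\Psi(M)\le(1-\epsilon)\gamma\log\log x$. Then $M$ is within $(\log x)^{(1-\epsilon)/2}$ of some $n(\xi)$ with $|\xi'|^2\le K\log\log x$. By Lemma 5(a), this holds for only $o(x)$ sizes $M\le x$. Letting $a$ and $\epsilon$ tend to zero slowly and applying Theorem 2 proves (a).

The lower bound in (b) follows from Lemma 5(b) and Proposition 1. For the upper bound, take $a=200$ in Lemma 5(c). All but $O(x/\log x)$ sizes $M\le x$ then have $\Delta_M\le K\log\log x$.

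Suppose that such a size $M\ge\sqrt x$ has an optimal lattice codebook. By (10), its sites have $E(\mathcal S)\le K\log\log x$. All $M$ cells are congruent, so Lemma 1 rules out defects. The chart is then $T_\xi$ up to a constant, with $n(\xi)=M$, and (7) gives $|\xi'|^2\le K\log\log x$. Lemma 5(a) bounds the number of these sizes. ∎

## 6 Conclusion

Square-wrapped lattices with chordal cells solve the one-shot RDP problem for two unit-circle samples at infinitely many rate pairs. At almost all sizes, however, the optimal ordinary quantizer is not a lattice. The second term of its distortion is the cost of a dislocation pair that bridges the gap to a good lattice size. This term is very small at practical rates, so its significance is structural.

We have not computed $\delta_0$, and so Theorem 1 does not decide small cases such as $M=15$. Through (3), Theorems 2 and 3 describe the RDP function when $N=1$ or $P\ge D_M$. Its second-order term for general $M$, with $N>1$ and an active perception constraint, remains open.

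## Appendix A Estimates on Annuli

We prove Lemma 3.

(a) Cover $\{r<|z|<2r\}$ by overlapping half-annuli, and continue one branch once around. The rotations given by (8) on consecutive pieces differ by $O(\sqrt H/r)$. The rotational part of the holonomy is thus a sixth root of unity close to one, so it equals one. Now $\nabla\phi$ is single-valued, and $\int|\nabla\phi-U|^2\le KH$ on this annulus for some $U$. Integrating $\nabla\phi-U$ around circles gives $|b|^2\le KH$.

(b) Let $y$ be the mean of $\phi-Uz$. Use the map $Uz+y+\chi\cdot(\phi-Uz-y)$, where $\chi$ is a radial cutoff that vanishes near the inner circle and equals one near the outer circle. The Poincaré inequality gives the bound.

(c) Cover the annulus by overlapping annuli of ratio two, with inner radii $r_j$ growing geometrically. Their consecutive rotations differ by $O(\sqrt H/r_j)$. Let $U$ be the outermost rotation and put $u=\bar U\phi-z$. Summing the geometric series gives $\int|\nabla u|^2\le KH$ on each of these annuli. Since $0\le|\partial\phi|-1-\operatorname{Re}\partial u\le\frac12|\partial u|^2$, it follows that
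$$\int\frac{\big||\partial\phi|-1-\operatorname{Re}\partial u\big|}{|z|}\,dz\le\frac{KH}r\le K\sqrt H.\tag{15}$$

Write $z=e^{t+i\theta}$, so that $u_t=z\partial u+\bar z\bar\partial u$ and $u_\theta=i(z\partial u-\bar z\bar\partial u)$. Put $F(t)=-i\int e^{-2i\theta}u_\theta\,d\theta$. Integration by parts gives, in the sense of distributions,
$$\tfrac12F'(t)=\int\big(\bar z\,\partial u+e^{-2i\theta}\bar z\,\bar\partial u\big)\,d\theta.$$
Combine this with $\int u_\theta\,d\theta=\bar Ub$ and $\partial u=2\operatorname{Re}\partial u-\overline{\partial u}$. The result is
$$-i\bar Ub=\int\Big(2z\operatorname{Re}\partial u-\bar z\,\bar\partial u+e^{2i\theta}z\,\overline{\bar\partial u}\Big)d\theta-\tfrac12\overline{F'(t)}.\tag{16}$$

Integrate (16) in $t$ against a Lipschitz cutoff that vanishes at both ends and equals one at distance at least $1/2$ from them. The last term contributes $O(\sqrt H)$. By (15), replacing $\operatorname{Re}\partial u$ by $|\partial\phi|-1$ also costs $O(\sqrt H)$.

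After this replacement, the first term is a Fourier coefficient of a real function. The next two are, up to conjugation, coefficients of $\bar\partial u$ at distinct frequencies. By Bessel's inequality, the integral over $\theta$ has modulus at most
$$2\sqrt\pi\,e^t\Big(\big\||\partial\phi|-1\big\|_{L^2(d\theta)}+\|\bar\partial\phi\|_{L^2(d\theta)}\Big)\le\Big(4\pi(k_1^{-1}+k_2^{-1})\int w\,e^{2t}d\theta\Big)^{1/2}.$$
Therefore
$$(\ell-1)|b|\le\big(4\pi(k_1^{-1}+k_2^{-1})\,\ell H\big)^{1/2}+K\sqrt H.$$
Finally, $|b|\ge t_0$ and $t_0^2/\big(4\pi(k_1^{-1}+k_2^{-1})\big)=\gamma$. This gives (c). ∎

## Appendix B The Distribution of Lattice Sizes

We prove Lemma 5. Part (c) is an analogue over $\mathbb Z[\sqrt3]$ of Hooley's theorem on sums of two squares in almost all short intervals [20]. Its proof adapts the method of Matomäki and Radziwiłł [21] and Teräväinen [22]. The standard sieve, mean-value and exponential-sum bounds can be found in [23].

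Let $\mathcal N=\{|\xi|^2:\xi\in\mathcal O\setminus\{0\}\}$. This subset of $\mathbb Z[\sqrt3]$ is closed under multiplication and contains $(2+\sqrt3)^{\pm1}$. Call an ideal of $\mathbb Z[\sqrt3]$ *split* if all prime factors of its norm are congruent to $1$ modulo $12$. Such primes split completely in $\mathcal O$, which has class number one. So every split ideal has a unique *normalized* generator $\nu\in\mathcal N$ with $1\le\nu'<2+\sqrt3$.

### B.1 Counting Bounds

(a) The number of ideals of a given norm that are generated by an element of $\mathcal N$ is a multiplicative function, bounded by the divisor function. It equals $2$ at primes congruent to $1$ modulo $12$, and $0$ at the other primes above $3$. Its sum up to $y\ge2$ is therefore $O(y/\sqrt{\log y})$.

The elements $\nu=|\xi|^2$ to be counted satisfy $\nu\le Kx$. Those with $2^{-j-1}B<\nu'\le2^{-j}B$ have norm at most $2^{-j}KBx$, and each ideal has $O(1)$ such generators. Summing over $j\ge0$ proves (a).

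(b) Fix $A>0$. We claim that
$$\#\{\text{split ideals of norm in }[Y,2Y]\text{ with no prime factor of norm}\le(\log Y)^A\}\ge Y(\log Y)^{-1/2-o(1)}.\tag{17}$$
Multiply a squarefree ideal $\mathfrak m$ of this type, of norm at most $Y^{1/3}$, by one large split prime. There are $\gg Y/(N\mathfrak m\log Y)$ choices of the prime. By Mertens' theorem,
$$\sum_{\mathfrak m}\frac1{N\mathfrak m}\gg\prod_{\substack{(\log Y)^A<p\le Y^c\\p\equiv1\ (12)}}\Big(1+\frac1p\Big)^2\gg\Big(\frac{\log Y}{\log\log Y}\Big)^{1/2}.$$
For small $c$, the restriction $N\mathfrak m\le Y^{1/3}$ removes at most half of the product, by Markov's inequality for $\log N\mathfrak m$. This proves (17).

Now take $Y=\delta_0x/8$, and choose for each ideal a generator in $\mathcal N$ with $\delta_0^2/4<\nu'\le\delta_0^2$, replacing $Y$ by $\delta_0Y$ so that $\nu\le x$. Since $\nu'<1$, distinct generators have distinct coefficients of $\sqrt3$. This proves (b).

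### B.2 Short Intervals

Let $X$ be large, and put $\mathcal L=\log X$, $\vartheta=1/200$ and $T=X\mathcal L^{-1/2-a}$. Constants in $\ll$ may depend on $a$. We show that, outside a set of $s\in[0,1]$ of measure $\ll\mathcal L^{-\vartheta a}$, there is $\nu\in\mathcal N$ with
$$\nu'\le K,\qquad|\log(\nu/X)-s|\le K/T.\tag{18}$$
Since $n(\xi)=(\nu-\nu')/(2\sqrt3)$, summing over dyadic ranges then gives (c).

**A Random Product:** Fix an integer $\ell$ that is large in terms of $a$. Put $Y_1=\mathcal L^a$ and $Y_2=Y_1^\ell$. Choose $Y_3$ uniformly among the powers of two in $[X^{1/20},X^{1/10}]$, and put $Y_4=X/(Y_1Y_2Y_3)$. Fix a smooth, compactly supported probability density $f$ that is positive on $[-10,10]$. Given $Y_3$, choose the following independently.

- For $j=1,2$, let $\nu_j$ be the normalized generator of a uniformly chosen split prime ideal of norm in $[Y_j,2Y_j]$.
- Let $\nu_3=|\varpi|^2$, where $\varpi\in\mathcal O$ has prime absolute norm $N\varpi$ and is chosen with probability proportional to $f(\log(|\varpi|^2/Y_3))\,f(\log|\varpi'|^2)\log(N\varpi)/N\varpi$.
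- Let $\nu_4$ be the normalized generator of a uniformly chosen split ideal of norm in $[Y_4,2Y_4]$ with no prime factor of norm at most $2Y_2$.

The product $\nu=\nu_1\nu_2\nu_3\nu_4$ lies in $\mathcal N$ and has $\nu'\le K$. Write $\Phi_j(t)=\mathbb E[(\nu_j/Y_j)^{it}\mid Y_3]$ and $\hat f(t)=\int f(s)e^{its}ds$.

**The Large Prime:** For every $A$, uniformly in $|t|\le X$,
$$\Phi_3(t)=\hat f(t)+O_A(\mathcal L^{-A}).\tag{19}$$
To see this, put $u=\log|\varpi|^2$, $v=\log|\varpi'|^2$ and $\kappa=\log(2+\sqrt3)$. Units shift $(u,v)$ by multiples of $(\kappa,-\kappa)$. So $\chi((\varpi))=e^{i\pi(u-v)/\kappa}$ defines a Hecke character.

Coleman [24] proved that the functions $L(\sigma+iy,\chi^m)$ have no zeros in
$$\sigma\ge1-c(\log V)^{-2/3}(\log\log V)^{-1/3},\qquad V=|m|+|y|+10.$$
Let $\psi$ be a fixed smooth function of compact support. For $|m|+|y|\le X^2$, the usual contour shift gives
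$$\sum_{\mathfrak p}\psi\Big(\log\frac{N\mathfrak p}{Y_3}\Big)\chi^m(\mathfrak p)(N\mathfrak p)^{iy}\,\frac{\log N\mathfrak p}{N\mathfrak p}=\mathbf 1_{m=0}\,Y_3^{iy}\hat\psi(y)+O_A(\mathcal L^{-A}).$$

Now sum the weight $f(u-\log Y_3)f(v)e^{it(u-\log Y_3)}$ over the generators of $\mathfrak p$. By Poisson summation, the result is a superposition of the functions $\chi^m(\mathfrak p)(N\mathfrak p)^{iy}$. Its total mass is $O(1)$, and the mass outside $|m|+|y|\le X^2$ is negligible. Apply the last display with $\psi=1$ on the relevant range of norms. The terms with $m=0$ give $12\hat f(t)/\kappa$. Prime ideals of degree above one are negligible. Dividing by the value at $t=0$ proves (19).

**Reduction to a Mean Square:** Let $Z=\log(\nu/X)$. Define $Z_0$ in the same way, but with $\log(\nu_3/Y_3)$ replaced by an independent variable of density $f$. The density of $Z_0$ is uniformly Lipschitz and is at least $c$ on $[0,1]$.

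Choose a real Schwartz function $k$ with integral one and Fourier transform supported in $[-1,1]$, such that $k\le0$ outside a bounded interval. For example, normalize $(K^2-s^2)$ times the square of a real band-limited Schwartz function.

For large $T$, we have $\mathbb E\,Tk(T(s-Z_0))\ge c/2$ on $[0,1]$. On the other hand, $\mathbb E\,Tk(T(s-Z))\le0$ wherever (18) has no solution. By Plancherel's theorem, the exceptional set has measure
$$\ll I:=\int_{-T}^T|\Phi_1\Phi_2\Xi|^2dt,\qquad\Xi=\mathbb E_{Y_3}\big[(\Phi_3-\hat f)\Phi_4\big].$$
Note that $|\Xi|\le|\Phi_{34}|+|\hat f|$, where $\Phi_{34}=\mathbb E_{Y_3}[\Phi_3\Phi_4]$.

We use the following mean-value bound. Let $\mu$ be a random element of $\mathcal N$ with $\mu\le Y$, $\mu'\le B$, and all point probabilities at most $\alpha$. Let $\tilde\mu$ be an independent copy. Then
$$\int_{-T}^T|\mathbb E\mu^{it}|^2dt\ll T\,\mathbb P\big(|\log(\mu/\tilde\mu)|\le1/T\big)\ll\alpha(T+BY).\tag{20}$$
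The first step uses the Fejér kernel. The second holds because distinct values satisfy $|\mu-\tilde\mu||\mu'-\tilde\mu'|\ge1$, and so are $1/B$-separated. We split $I$ into three ranges.

**Range 1, where $|\Phi_1|\le Y_1^{-\vartheta}$:** Let $\mu=\nu_2\nu_3\nu_4$ and $Y=X/Y_1=T\mathcal L^{1/2}$. A value of $\mu$ determines $\nu_2$, and it determines $\nu_3$ and $Y_3$ up to $O(1)$ choices. By (17), its probability is
$$\ll\frac{\log Y_2}{Y_2}\cdot\frac1{\mathcal L}\cdot\frac{\mathcal L}{Y_3}\cdot\frac{\mathcal L^{1/2+o(1)}}{Y_4}=\frac{\mathcal L^{1/2+o(1)}}Y=:\alpha.$$

In the middle term of (20), the difference $\delta=\tilde\mu-\mu$ has $|\delta|\ll\mathcal L^{1/2}$ and $|\delta'|\ll1$. There are $O(\mathcal L^{1/2})$ such differences. Fix $\delta\ne0$. For each prime $p>\mathcal L$ congruent to $11$ modulo $12$, the element $\mu$ avoids the two distinct classes $0$ and $-\delta$ modulo each of the two prime ideals above $p$.

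Multiplication by a unit moves the range of $(\mu,\mu')$ into a square of side $O(\sqrt Y)$. The upper-bound sieve therefore leaves
$$\ll Y\prod_{\substack{\mathcal L<p\le Y^c\\p\equiv11\ (12)}}\Big(1-\frac2p\Big)^2=Y\mathcal L^{-1+o(1)}$$
values of $\mu$. Hence
$$\int_{-T}^T|\Phi_2\Phi_{34}|^2\ll T\alpha+T\alpha^2\mathcal L^{1/2}\cdot Y\mathcal L^{-1+o(1)}=\mathcal L^{o(1)}.$$
This range contributes $\ll\mathcal L^{-2\vartheta a+o(1)}$ to $I$.

**Range 2, where $|\Phi_1|>Y_1^{-\vartheta}$ and $|\Phi_2|\le Y_2^{-2\vartheta}$:** Here $|\Phi_2|\le Y_2^{-\vartheta}|\Phi_1|^\ell$. Consider the product of $\nu_3\nu_4$ with $\ell+1$ independent copies of $\nu_1$. It has size $\ll X$, conjugate $\ll1$, and point probabilities $\ll\mathcal L/X$. By (20), $\int_{-T}^T|\Phi_1^{\ell+1}\Phi_{34}|^2\ll\mathcal L$. This range contributes $\ll Y_2^{-2\vartheta}\mathcal L\ll\mathcal L^{-a}$ when $\ell$ is large.

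**Range 3, where $|\Phi_2|>Y_2^{-2\vartheta}$:** Call this set $\mathcal T$. Apply (20) to a product of $j=\lceil\mathcal L/\log Y_2\rceil$ independent copies of $\nu_2$. Its point probabilities are at most $j!\,(K\log Y_2/Y_2)^j$. For large $\ell$, this gives
$$|\mathcal T|\ll Y_2^{4\vartheta j}\,j!\,(K\log Y_2)^j\le X^{4\vartheta+1/(a\ell)+o(1)}\le X^{5\vartheta}.$$

Let $S(t)=\sum\mu^{it}$, summed over all $\mu\in\mathbb Z[\sqrt3]$ with $Y_4/4\le\mu\le2Y_4$ and $1\le\mu'\le4$. This set contains every value of $\nu_4$. Put $V=\sqrt{Y_4}$. After multiplication by a unit, write $\mu=x+y\sqrt3\asymp V$. Then $y$ takes $O(V)$ values, and for each $y$ the integer $x$ runs over an interval of length $O(V)$.

Estimate the sum over $x$ by the Kusmin–Landau inequality when $1\le|t|\le V^{1/2}$, and by van der Corput's third-derivative test when $V^{1/2}\le|t|\le V^{5/2}$. Since $2X\le V^{5/2}$, we obtain
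$$|S(t)|\ll Y_4\big((1+|t|)^{-1}+Y_4^{-1/24}\big),\qquad|t|\le2X.$$

By (17), the squared point probabilities of $\nu_4$ sum to $\ll\mathcal L/Y_4$. Duality and Schur's test give
$$\int_{\mathcal T}|\Phi_4|^2\ll\frac{\mathcal L}{Y_4}\sup_{|t|\le T}\int_{\mathcal T}|S(t-y)|\,dy\ll\mathcal L\big(\mathcal L+X^{5\vartheta}Y_4^{-1/24}\big)\ll\mathcal L^2.$$
By (19) and Jensen's inequality in $Y_3$, this range contributes $O_A(\mathcal L^{-A})$ for every $A$.

Adding the three ranges gives $I\ll\mathcal L^{-\vartheta a}$. This proves (18), and hence Lemma 5(c). ∎
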